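# ASYMPTOTICS OF CONSTRAINED LOCAL M-ESTIMATORS IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

In fixed dimension, near convexity of the parameter set makes $\sqrt n$-consistent local M-estimators asymptotically equivalent. We determine what replaces this principle in large or infinite dimension. Let a Gaussian mean be restricted to a compact subset of a Hilbert space, with modulus of near convexity $k$ and effective dimension at most $D(u)$ at resolution $u$. If $\int_0\sqrt{D(tk(t))}\,dk(t)$ is finite, then every consistent local maximum likelihood estimator is within $o_p(n^{-1/2})$ of the global one, even when both converge at a nonparametric rate. If it is infinite, then some set with modulus $k$ and effective dimension at most $9D$ has inconsistent local estimators, and also consistent ones which converge arbitrarily slowly. The same integral gives matching worst-case bounds in finite samples. For prox-regular sets with metric entropy $O(u^{-p})$, $0<p<2$, the criterion is $p<1$. A model for delay estimation changes its behavior exactly at the predicted exponent. The sufficiency part extends to strongly convex random criteria under smoothness and continuity assumptions.

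*Key words and phrases.* Constrained M-estimation, local optima, near convexity, prox-regularity, Gaussian width, metric entropy, nonparametric maximum likelihood.

## 1. Introduction.

This paper is about locally optimal solutions of estimation problems whose parameter set $S$ is nonconvex and has large or infinite dimension. The asymptotic theory begun by Chernoff (1954) describes the global optimum, while a numerical routine delivers a local one. One would like to conclude from the geometry of $S$ that the difference does not matter.

For fixed dimension, Geyer (1994) proposed Clarke regularity of $S$ as the required property. Shapiro (2000) showed that it is not enough. He proved, under standard stochastic assumptions, that near convexity puts any two $\sqrt n$-consistent local estimators within $o_p(n^{-1/2})$ of each other, and that prox-regularity makes them coincide. His argument multiplies the nonconvexity of $S$ by the norm of the noise. For a normal mean in $\mathbb R^d$ this norm is of order $\sqrt{d/n}$. It does not tend to zero in nonparametric regression, where $d=n$, and it is infinite in the white noise model.

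The rate of a global estimator is controlled by local Gaussian widths, whatever the ambient dimension [Birgé and Massart (1993), Chatterjee (2014)]. High-dimensional results on local estimators rest on additional structure. Loh and Wainwright (2015), Mei, Bai and Montanari (2018) and Elsener and van de Geer (2019) treat nonconvex criteria over convex sets, by restricted strong convexity or uniform control of derivatives. Closest to our problem is Barber and Ha (2018). They allow nonconvex sets, and measure curvature in an auxiliary norm, such as the $\ell_1$ or nuclear norm, in whose dual the noise is small. For the Hilbert norm this again requires the whole noise vector to be small. Andresen (2014) studies the interplay of smoothness and dimension for the global profile estimator.

We keep Shapiro's geometric hypothesis and show that, in the Gaussian model, the insurance it provides is governed by the integral
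$$J(r):=\int_0^r\sqrt{D(tk(t))}\,dk(t). \tag{1.1}$$
Here $k$ is a modulus of near convexity of the compact set $S$, and $u\sqrt{D(u)}$ bounds a local Gaussian width of $S$ at resolution $u$. The largest possible distance between the global estimator and a local one in a fixed neighborhood of it is obtained by solving $r\asymp n^{-1/2}J(r)$ (Theorem 3.1). This leads to a dichotomy (Theorem 3.2). If $J$ is finite, Shapiro's conclusion holds in full strength, with error $o_p(n^{-1/2})$. If $J$ is infinite, there is a set on which local estimators obey no rate of convergence at all. Necessity is meant in this worst-case sense, since a convex set of any size has no spurious optima.

Local estimators thus have their own complexity threshold. On a Sobolev ball of order $m$ in $q$ variables, the usual theory of global estimators requires $m>q/2$. Consistent local estimators over prox-regular subsets of that ball are equivalent to the global one if $m>q$, but need not be if $q/2<m<q$ (Proposition 3.1). Example 2.1 shows that the transition predicted by (1.1) occurs in a natural model. Theorem 3.3 extends the positive result to strongly convex criteria, including nonparametric likelihoods of i.i.d. samples.

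The following notation is used. $\mathbb H$ is a separable real Hilbert space, of finite or infinite dimension, with closed unit ball $B$. The contingent cone $T_S(x)$ consists of all norm limits of $(x_j-x)/t_j$ with $x_j\in S$ and $t_j\downarrow0$. By $[S]$ we denote the union of the segments with both endpoints in $S$. We write $\sigma:=n^{-1/2}$, and $C,c$ stand for positive constants which may change from line to line.

Let $Z(h):=\sum_jZ_jh_j$, where $h_j$ are the coordinates of $h\in\mathbb H$ in an orthonormal basis and the $Z_j$ are independent standard normal variables. If $M$ is the supremum of $Z$ or $|Z|$ over a subset of $vB$ and $\mathbb EM<\infty$, then
$$\operatorname{Var}M\le v^2,\qquad P\{\pm(M-\mathbb EM)\ge y\}\le e^{-y^2/(2v^2)},\quad y>0 \tag{1.2}$$
[Boucheron, Lugosi and Massart (2013)]. For the theorems of Dudley, Sudakov and Itô–Nisio see Ledoux and Talagrand (1991).

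## 2. Nearly convex sets of large dimension.

Suppose that we observe the coordinates of $\overline X=\mu_0+\sigma Z$, the mean of $n$ independent standard Gaussian observations of a point $\mu_0\in S\subset\mathbb H$. The set $S$ is always compact. In this model we also assume that the series $Z(\mu)$ converges uniformly on $S$ w.p.1, so that $Z$ is continuous on $S$ and linear on its span. By the Itô–Nisio theorem this holds whenever $Z$ has a continuous version on $S$. The maximum likelihood problem is
$$\min_{\mu\in S}\ F_n(\mu):=\tfrac12\|\mu-\mu_0\|^2-\sigma Z(\mu-\mu_0). \tag{2.1}$$
We denote any global solution by $\hat\mu_n$. The following example shows how badly local solutions can behave.

**EXAMPLE 2.1.** A $2\pi$-periodic signal $f$ is received in white noise together with its echoes, as $\sum_{l\ge0}\rho^lf(\cdot-ls)$. The gain $\rho\in(0,1)$ is known and the delay $s$ is not. The Fourier coefficient $f_1=1$ is a known pilot tone, and of the others we know only that $|f_j|\le j^{-m}$, $j\ge2$, where $m>1$. Put $\gamma(s):=(1-\rho e^{-\mathrm is})^{-1}$ and $b_j(s):=j^{-m}|\gamma(js)|$. In the complex space $\ell_2$, viewed as a real space, the parameter set is
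$$S=\{\mu:\ \mu_1=\gamma(s)\text{ and }|\mu_j|\le b_j(s),\ j\ge2,\text{ for some }s\}.$$
The delay, modulo $2\pi$, is a Lipschitz function of $\mu_1$. In this example the $Z_j$ are standard normal vectors in $\mathbb C=\mathbb R^2$. We claim the following.

*If $1<m<2$, then for every $\mu_0\in S$ and every $n$, w.p.1, each rational multiple of $2\pi$ is the delay of a strict local solution of* (2.1).

Let $g(s)$ be the minimum of $F_n$ at delay $s$; it is attained at a unique point. Apart from a smooth term, $g(s)$ equals $\sum_{j\ge2}\psi_j(b_j(s))$, where
$$\psi_j(b):=\min_{0\le v\le b}\big(v^2/2-|\overline X_j|v\big).$$
On the range of $b_j$, the derivative $\psi_j'(b)=-(|\overline X_j|-b)_+$ differs from $-\sigma|Z_j|$ by at most $Cj^{-m}$. Since $|b_j'|\le Cj^{1-m}$ and $\sum j^{1-2m}<\infty$, we get
$$g(s)=L(s)-\sigma\sqrt{\pi/2}\,M(s)-\sigma R(s), \tag{2.2}$$
where $L$ is Lipschitz, $M:=\sum_{j\ge2}b_j$ and $R:=\sum_{j\ge2}(|Z_j|-\mathbb E|Z_j|)b_j$.

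The coefficients of $R$ are independent, centered and sub-Gaussian. Also, $\sum_j(b_j(s)-b_j(s'))^2\le C|s-s'|^{2\nu}$ for $0<\nu<\min(1,m-\frac12)$. By Kolmogorov's continuity criterion, $R$ is w.p.1 Hölder continuous of some order greater than $m-1$.

The power series of $(1-z)^{-1/2}$ has positive coefficients. Hence $|\gamma(v)|=\sum_{l\ge0}A_l\cos lv$, with positive and geometrically decreasing $A_l$, and
$$M(s)=\sum_{l\ge0}A_l\,\kappa(ls),\qquad \kappa(v):=\sum_{j\ge2}j^{-m}\cos jv .$$
The function $\kappa$ is bounded and is maximal at $0$. The terms with $1\le j|v|\le2$ show that $\kappa(0)-\kappa(v)\ge c|v|^{m-1}$ for small $v$. Outside $2\pi\mathbb Z$ it is differentiable, because the differentiated series converges locally uniformly by Dirichlet's test.

Let $s_0=2\pi P/Q$, with $P/Q$ in lowest terms. If $Q$ does not divide $l$, then $|\kappa(ls_0+lh)-\kappa(ls_0)|\le C_Ql|h|$. If $Q$ divides $l$, this increment is nonpositive, and for $l=Q$ and small $h$ it is at most $-c|h|^{m-1}$. By (2.2), $g(s_0+h)>g(s_0)$ for all small $h\ne0$. This proves the claim.

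We shall see that this set is nearly convex as soon as $m>3/2$, and that $\hat\mu_n$ is consistent for every $m>1$. So near convexity alone gives no protection in infinite dimension. We need quantitative measures of the nonconvexity and of the size of $S$.

**DEFINITION 2.1.** A *modulus* is a continuous, strictly increasing function $k$ on $[0,\infty)$ such that $k(0)=0$ and $k(t)/t$ is nonincreasing. The set $S$ is *$k$-convex* if
$$\operatorname{dist}(y-x,T_S(x))\le k(\|y-x\|)\,\|y-x\|\quad\text{for all }x,y\in S. \tag{2.3}$$

A compact set which is nearly convex at each of its points, in the sense of Shapiro and Al-Khayyal (1993), is $k$-convex for some modulus. This follows from compactness, on passing to a concave majorant. By a prox-regular set we mean one with $k(t)=Kt$; these are the sets of positive reach of Federer (1959).

**PROPOSITION 2.1.** *Let $S$ be $k$-convex, $x,y\in S$ and $r:=\|y-x\|$. Then*
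$$\operatorname{dist}(x+t(y-x),S)\le3t\,r\,k(r),\qquad 0\le t\le\tfrac12. \tag{2.4}$$

**PROOF.** Let $z$ be a nearest point of $S$ to $v:=x+t(y-x)$, and let $h:=v-z$. Then $\|h\|\le tr$, so that $\|x-z\|\le2tr\le r$ and $\|y-z\|\le r$. The vector $h$ belongs to the polar of $T_S(z)$. Hence (2.3) gives
$$\|h\|^2=(1-t)\langle h,x-z\rangle+t\langle h,y-z\rangle\le\|h\|\,(2tr+tr)\,k(r).\qquad\square$$

For prox-regular sets this relation between chords and tangents is well known [see Barber and Ha (2018)]. We also use an immediate converse. Suppose that for all $x,y\in S$ and small $t>0$ there are vectors $e_t$, lying in a compact set which may depend on $x$ and $y$, such that
$$x+t(y-x+e_t)\in S,\qquad\|e_t\|\le k(\|y-x\|)\,\|y-x\|. \tag{2.5}$$
Letting $t\downarrow0$ along a suitable sequence shows that $S$ is $k$-convex.

**DEFINITION 2.2.** A *dimension function* is a nonincreasing function $D:(0,\infty)\to[1,\infty)$ such that $u\sqrt{D(u)}$ is nondecreasing and tends to zero as $u\downarrow0$. Put $W:=\{c(z-v):z\in S,\ v\in[S],\ 0\le c\le1\}$. We denote by $\mathscr S(k,D)$ the class of compact $k$-convex sets, in spaces of any dimension, for which
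$$\omega_S(u):=\mathbb E\sup\{|Z(e)|:e\in W\cap uB\}\le u\sqrt{D(u)}\quad\text{for all }u>0. \tag{2.6}$$

Inequality (2.6) implies that $Z$ has a continuous version on $S$. In $\mathbb R^d$ it holds with $D\equiv d$. For $0<p<2$, it holds with $D(u)=C\max(u^{-p},1)$ for some $C$ if and only if the metric entropy of $S$ is $O(u^{-p})$. One direction is Dudley's bound applied to $W$. The other follows by summing Sudakov's inequality over dyadic scales.

The integral (1.1) is finite for all $r>0$ or for none. For $k(t)=Kt^\alpha$, $0<\alpha\le1$, and $D(u)=C\max(u^{-p},1)$,
$$J<\infty\quad\Longleftrightarrow\quad p<\frac{2\alpha}{1+\alpha}. \tag{2.7}$$

**EXAMPLE 2.1 (continued).** Splitting the series at the $N$th term gives $\omega_S(u)\le u\sqrt{2N}+CN^{1-m}$. We may therefore take $p=2/(2m-1)$.

Let $x,y\in S$ have delays $s,s'$ with $h:=|s-s'|\le\pi$. We can move $x+t(y-x)$ to a point of $S$ with delay $s+t(s'-s)$ by changing the first coordinate by at most $Cth^2$, and the $j$th by at most $Ctj^{-m}\min(jh,j^2h^2)$. For $3/2<m<5/2$ this sequence of bounds has $\ell_2$ norm at most $Cth^{m-1/2}$. Since $h\le C\|y-x\|$, condition (2.5) holds with $\alpha=m-3/2$. For $m\ge5/2$ it holds with every $\alpha<1$.

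Condition (2.7) now becomes $m>2$. By Theorem 3.2 below, all consistent local estimators are then within $o_p(n^{-1/2})$ of $\hat\mu_n$. The general criterion thus locates the transition of this model exactly.

We next discretize the integral. Given $r>0$ with $k(r)\le1$, define for $i\ge0$
$$k_i:=2^{-i}k(r),\qquad r_i:=k^{-1}(k_i),\qquad u_i:=r_ik_i,\qquad a_i:=k_i\sqrt{D(u_i)}.$$
Since $k(t)/t$ is nonincreasing, $r_{i+1}\le r_i/2$. The integral over $[r_{i+1},r_i]$ lies between $a_i/2$ and $a_{i+1}$. Together with monotonicity of $D$ this gives
$$k(r)\sqrt{D(r)}\le J(r)\le\sum_{i\ge1}a_i\le2J(r). \tag{2.8}$$

The following deterministic inequality replaces the monotonicity of normals used in fixed dimension. Its proof approaches a local minimizer through a sequence of shrinking chords, in the spirit of chaining and of Marchaud's inequality for moduli of smoothness.

**PROPOSITION 2.2.** *Let $S$ be $k$-convex and $k(r)\le1/12$. Suppose that $f-\frac\eta2\|\cdot\|^2$ is convex on the convex hull of $S$, where $\eta\ge0$, and that $x$ is a local minimizer of $f$ over $S$. Suppose further that $f(z)-f(v)\le\Omega(u)$ whenever $z\in S$ and $v\in[S]$ lie in $x+rB$ and $\|z-v\|\le u$. Then for all $y\in S\cap(x+rB)$,*
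$$f(x)-f(y)+\frac{3\eta}8\|y-x\|^2\le2r\sum_{i\ge1}\frac{\Omega(6u_i)}{r_i}. \tag{2.9}$$

**PROOF.** Put $\lambda_0:=1$, $\lambda_i:=r_i/(2r)$ for $i\ge1$, and $t_i:=\lambda_{i+1}/\lambda_i$. Then $t_0\le1/4$ and all $t_i\le1/2$. Starting from $y_0:=y$, let $y_{i+1}$ be a nearest point of $S$ to $v_i:=x+t_i(y_i-x)$. We show by induction that
$$\|y_i-x\|\le\lambda_ir\prod_{j<i}(1+3k_j).$$
The product is at most $e^{6k(r)}<2$. So the bound for $i$ implies $\|y_i-x\|\le r_i$ and $t_i\|y_i-x\|\le r_{i+1}$. Proposition 2.1 then gives
$$\|y_{i+1}-v_i\|\le3k_it_i\|y_i-x\|\le6u_{i+1},$$
and the first of these inequalities yields the bound for $i+1$.

By the assumptions on $f$,
$$f(y_{i+1})-f(x)\le t_i\big(f(y_i)-f(x)\big)-\frac\eta2t_i(1-t_i)\|y_i-x\|^2+\Omega(6u_{i+1}).$$
Divide by $\lambda_{i+1}$ and sum over $i<N$, keeping the quadratic term only for $i=0$. This gives
$$\frac{f(y_N)-f(x)}{\lambda_N}\le f(y)-f(x)-\frac{3\eta}8\|y-x\|^2+2r\sum_{i=1}^N\frac{\Omega(6u_i)}{r_i}.$$
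Since $y_N\to x$, the left side is nonnegative for large $N$. $\square$

We now construct sets on which the terms of this sum really accumulate. Fix $r$ with $k(r)\le1$, and choose:

1. disjoint finite sets $I_1,I_2,\ldots$ of nonnegative integers, finitely or infinitely many, with union $I$;
2. lattices $\Lambda_l:=2\delta_l\mathbb Z$, with $\delta_l\ge r_i$ for all $i\in I_l$;
3. for $i\in I_l$, a compact, convex, symmetric set $V_i\subset2^{-l}B$ in a Hilbert space $\mathbb H'$.

Let $\phi$ be the $C^1$ function on $[0,\infty)$ which vanishes on $[1,\infty)$, and whose derivative equals $-1$ on $[0,\frac12]$ and is linear on $[\frac12,1]$. For $i\in I_l$ we now put
$$b_i(s):=\frac{u_i}6\,\phi\Big(\frac{\operatorname{dist}(s,\Lambda_l)}{r_i}\Big).$$
This function has Lipschitz constant $k_i/6$, and attains its maximum $u_i/8$ on $\Lambda_l$. For $\ell>0$ define
$$S:=\Big\{(s,w)\in\mathbb R\times\mathbb H':\ |s|\le\ell,\ w\in\sum_{i\in I}b_i(s)V_i\Big\}. \tag{2.10}$$
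This compact set is a segment carrying beads of many sizes. We take $\mu_0=0$, and write $Z_*:=Z(1,0)$ and $M_i:=k_i\max_{V_i}Z$. Let $x_n(s)$ be the minimizer of $F_n$ over the convex section of $S$ at $s$.

We say that *local estimation fails* on a set if, for some $\mu_0$, the set contains a nondegenerate segment centered at $\mu_0$ whose points are, uniformly, within $O_p(n^{-1/4})$ of strict local solutions of (2.1). There are then inconsistent local estimators, and consistent ones which converge arbitrarily slowly. In contrast, $\|\hat\mu_n-\mu_0\|^2\le4\sigma\sup_S|Z|$ always.

**PROPOSITION 2.3.** *The set* (2.10) *has the following properties, where in* (ii) *and* (iii) *we assume that $Z$ is continuous on it.*

(i) *It is $k$-convex.*

(ii) *Let $|s_0|\le\ell$, and let $I'$ be the union of those $I_l$ for which $s_0\in\Lambda_l$. If $I\setminus I'$ is finite and*
$$\frac\sigma6\Big(\sum_{i\in I'}M_i-\sum_{i\in I\setminus I'}M_i\Big)>|s_0-\sigma Z_*|+r, \tag{2.11}$$
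*then $x_n(s_0)$ is a strict local solution of* (2.1).

(iii) *If the $\delta_l$ are powers of $2$ tending to zero and $\sum_i\mathbb EM_i=\infty$, then local estimation fails on $S$.*

**PROOF.** (i) Take $(s,w),(s',w')\in S$, and put $h:=|s'-s|$ and $s_t:=s+t(s'-s)$. By convexity of the $V_i$,
$$(1-t)w+tw'=\sum_ic_i\xi_i,\qquad c_i:=(1-t)b_i(s)+tb_i(s'),\quad\xi_i\in V_i.$$
Subtracting $\sum_i\varepsilon_i\xi_i$, where $\varepsilon_i:=(c_i-b_i(s_t))_+$, gives a point of the section at $s_t$.

We bound $\varepsilon_i$ in two ways. The Lipschitz property gives $\varepsilon_i\le thk_i/3$. Next, $c_i-b_i(s_t)$ is the integral of the measure $b_i''$, over the interval between $s$ and $s'$, against a kernel with values in $[0,th]$. For $i\in I_l$, the positive part of $b_i''$ is carried by
$$U_i:=\{v:\ r_i/2<\operatorname{dist}(v,\Lambda_l)<r_i\},$$
where it has density $k_i/(3r_i)$. The sets $U_i$, $i\in I_l$, are disjoint.

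Use the first bound if $r_i\le h$. Use the second if $r_i>h$, in which case $k_i/r_i\le k(h)/h$. We obtain
$$\sum_{i\in I_l}\varepsilon_i\le\tfrac23thk(h)+\tfrac13thk(h).$$
Since $V_i\subset2^{-l}B$, the correction has norm at most $thk(h)$. After division by $t$ it lies in the compact set $\sum_ihk_iV_i$. Thus (2.5) holds.

(ii) Choose $N$ such that (2.11) remains true when the first sum is restricted to $i\le N$. Let $\xi_i^*$ maximize $Z$ over $V_i$. Consider $(s,w)\in S$ with $w=\sum b_i(s)\xi_i$ and $0<h:=|s-s_0|\le r_N/2$. For $i\in I'$ we have $b_i(s)\le b_i(s_0)$, and the difference equals $hk_i/6$ if $i\le N$. Hence
$$w':=w+\frac h6\sum_{i\in I',\,i\le N}k_i\xi_i^*+\sum_{i\in I\setminus I'}\big(b_i(s_0)-b_i(s)\big)\xi_i$$
belongs to the section at $s_0$. Moreover, $\|w'-w\|\le h$ and $\|w\|,\|w'\|\le r$. Therefore
$$\frac{F_n(s,w)-F_n(s_0,w')}h\ge-|s_0-\sigma Z_*|-r+\frac\sigma6\Big(\sum_{i\in I',\,i\le N}M_i-\sum_{i\in I\setminus I'}M_i\Big)>0 .$$
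Since $x_n(s_0)$ is the unique minimizer over its section, (ii) follows.

(iii) By (1.2), $\sum\mathbb E|M_i-\mathbb EM_i|\le\sum k_i<\infty$. Hence $\sum M_i=\infty$ w.p.1. A dyadic rational $s_0$ lies in all but finitely many of the $\Lambda_l$, so (ii) applies to every dyadic $s_0\in[-\ell,\ell]$. Comparing the values of $F_n$ at $x_n(s_0)$ and $(s_0,0)$ gives $\|x_n(s_0)-(s_0,0)\|^2\le4\sigma\sup_S|Z|$. $\square$

## 3. Asymptotics of local optimizers.

We first treat the Gaussian problem (2.1). Let $k$ be any modulus and $D$ any dimension function, and fix $r_*\in(0,\frac12]$ with $k(r_*)\le1/300$. The numerical constants below have not been optimized.

**THEOREM 3.1.** (i) *Let $S\in\mathscr S(k,D)$, $\mu_0\in S$ and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, every local solution $\tilde\mu_n$ of* (2.1) *with $0<r:=\|\tilde\mu_n-\hat\mu_n\|\le r_*$ satisfies*
$$F_n(\tilde\mu_n)-F_n(\hat\mu_n)+\frac{r^2}4\le240\sqrt{\lambda/n}\;rJ(r). \tag{3.1}$$
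*In particular, $r\le960\sqrt{\lambda/n}\,J(r)$.*

(ii) *Let $0<r\le r_*/6$ and $r\le n^{-1/2}J(r)/1080$. There exist a set $S\in\mathscr S(k,9D)$, in a Euclidean space of dimension at most $5\sup D$, and a point $\mu_0\in S$ with the following property. With probability at least $1-e^{-D(r)/864}-2e^{-n/8}$, problem* (2.1) *has a strict local solution $\tilde\mu_n$ such that*
$$r\le\|\tilde\mu_n-\hat\mu_n\|\le6r\quad\text{and}\quad\|\tilde\mu_n-\mu_0\|\ge2r .$$

**PROOF.** (i) Let $X(u):=u^{-1}\sup_{W\cap uB}|Z|$. This function is nonincreasing, because $W$ is star-shaped. For $l\ge1$ let $X_l$ be its supremum over $\{u:D(u)<2^l\}$. Then $X_l$ is a supremum of $|Z|$ over a subset of $B$, and $\mathbb EX_l\le2^{l/2}$ by monotone convergence. By (1.2), with probability at least $1-e^{-\lambda}$,
$$X_l\le2^{l/2}+\sqrt{2(\lambda+l)}\quad\text{for all }l\ge1.$$
Given $u$, choose $l$ with $2^{l-1}\le D(u)<2^l$. Since $2l\le2^l$, on this event we have
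$$\sigma X(u)\le\tau\sqrt{D(u)}\quad\text{for all }u>0,\qquad\tau:=5\sigma\sqrt\lambda .$$

Put $\epsilon:=\|\hat\mu_n-\mu_0\|$. Since $F_n(\hat\mu_n)\le0$, either $\epsilon=0$ or
$$\epsilon\le2\tau\sqrt{D(\epsilon)}. \tag{3.2}$$
Apply Proposition 2.2 with $x=\tilde\mu_n$, $y=\hat\mu_n$, $\eta=1$ and $\Omega(u)=u\big(2r+\epsilon+\tau\sqrt{D(u)}\big)$. By (2.8),
$$F_n(\tilde\mu_n)-F_n(\hat\mu_n)+\tfrac38r^2\le12r(2r+\epsilon)k(r)+24\tau rJ(r).$$
If $\epsilon>r$, then (3.2) and (2.8) give $\epsilon k(r)\le2\tau J(r)$. In all cases, therefore, the right side is at most $36r^2k(r)+48\tau rJ(r)$. Since $36k(r)\le1/8$, we obtain (3.1).

(ii) Write $D_i:=D(u_i)$. Call a set of indices *sparse* if any two consecutive elements $i<j$ of it satisfy
$$D_j\ge2D_i,\qquad u_j\sqrt{D_j}\le2^{-1/2}u_i\sqrt{D_i}.$$
Such subsequences are a familiar device for discretizing quasi-concave functions. We need two facts about them.

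First, every finite set $E$ of indices has a sparse subset $I$ with
$$\sum_{i\in I}a_i\ge\frac16\sum_{i\in E}a_i. \tag{3.3}$$
Indeed, let $I$ consist of those $i\in E$ for which $a_i\ge2^{-|i-j|/2}a_j$ for all $j\in E$. This set is sparse, because $\sqrt{D_i}=a_i/k_i$ and $u_i\sqrt{D_i}=r_ia_i$, while $k_{i+1}=k_i/2$ and $r_{i+1}\le r_i/2$. For $j\in E$, an index $i\in E$ which maximizes $2^{-|i-j|/2}a_i$ belongs to $I$ by the triangle inequality, and satisfies $a_j\le2^{-|i-j|/2}a_i$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, inequality (3.3) follows.

Second, suppose that in (2.10) the set $I$ is sparse and the $V_i$ are balls in mutually orthogonal subspaces of dimensions $d_i:=\lceil D_i\rceil\le2D_i$. Then $S\in\mathscr S(k,9D)$. Indeed, the $i$th component of a vector of $W$ has norm at most $u_i/8$. Summing two geometric series, we get
$$\omega_S(u)\le u\Big(1+\sum_{i\in I,\,u_i>u}d_i\Big)^{1/2}+\frac18\sum_{i\in I,\,u_i\le u}u_i\sqrt{d_i}
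\le\Big(\sqrt5+\frac{\sqrt2}{8(1-2^{-1/2})}\Big)u\sqrt{D(u)},$$
and the constant is less than $3$. In the same way, $1+\sum_Id_i\le5\sup D$.

Now put $J_0:=\max\{1080r/\sigma,\ k(r)\sqrt{D(r)}\}$, so that $J_0\le J(r)$. By (2.8), and since $a_0>0$, some finite partial sum of $\sum_{i\ge0}a_i$ is at least $J_0$. By (3.3) there is a finite sparse set $I=I_1$ with $\sum_Ia_i\ge J_0/6$. In (2.10) take $\ell=1$, $\delta_1=r$ and orthogonal balls $V_i$ as above, of radius $1/2$.

A standard normal vector in $\mathbb R^d$ has expected norm at least $\sqrt{d/2}$. Hence $T:=\sum_IM_i$ has mean at least $J_0/18$. It is a supremum of $Z$ over a set of radius at most $k(r)/\sqrt3$, so (1.2) gives
$$P\{T\le J_0/36\}\le\exp\{-J_0^2/(864k(r)^2)\}\le e^{-D(r)/864}.$$
With the stated probability we thus have $\sigma T/6>5r$ and $|\sigma Z_*|\le1/2$.

On this event choose $s_0\in2r\mathbb Z$ with $2r\le|s_0-\sigma Z_*|\le4r$, on the side of $\sigma Z_*$ away from the origin. Then $2r\le|s_0|\le1$, and $\tilde\mu_n:=x_n(s_0)$ is a strict local solution by Proposition 2.3(ii). The sections at the lattice points are all equal and contain every other section. Hence the first coordinate of $\hat\mu_n$ is within $r$ of $\sigma Z_*$, and its distance from $s_0$ is between $r$ and $5r$. The sections lie in a common ball of diameter less than $r$, which completes the proof. $\square$

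**THEOREM 3.2.** (i) *Suppose that $J$ is finite and $S\in\mathscr S(k,D)$, where $\mathbb H$, $S$ and $\mu_0\in S$ may depend on $n$, but $k$ and $D$ do not. Let $\tilde\mu_n$ be local solutions of* (2.1) *with $P\{\|\tilde\mu_n-\mu_0\|\le r_*/2\}\to1$. Then*
$$\|\tilde\mu_n-\hat\mu_n\|=o_p(n^{-1/2}),\qquad F_n(\tilde\mu_n)-F_n(\hat\mu_n)=o_p(n^{-1}). \tag{3.4}$$

(ii) *Suppose that $J$ is infinite. Then there is a set $S\in\mathscr S(k,9D)$, not depending on $n$, on which local estimation fails.*

**PROOF.** (i) By (3.2), $\hat\mu_n$ is consistent. So $r:=\|\tilde\mu_n-\hat\mu_n\|\le r_*$ with probability tending to one. Since $J(r)\le J(r_*)$ on that event, Theorem 3.1(i) gives $r=O_p(\sigma)$. Then $J(r)=o_p(1)$, and a second application of (3.1) gives (3.4).

(ii) Take $r=r_*$. We have $\sum a_i=\infty$, hence $D_i\to\infty$, while $u_i\sqrt{D_i}\to0$. By (3.3) we can choose successive finite sparse sets $I_l$ with $\sum_{I_l}a_i\ge2^l$, so far apart that their union is sparse. Let $\delta_l$ be the smallest power of $2$ which is at least $\max_{I_l}r_i$. For $i\in I_l$ let $V_i$ be a ball of radius $2^{-l}$ and dimension $d_i$, all these balls being mutually orthogonal. As shown above, the set (2.10) with $\ell=1$ belongs to $\mathscr S(k,9D)$. Since $\sum_{I_l}\mathbb EM_i\ge2^{-1/2}$ for every $l$, Proposition 2.3(iii) applies. $\square$

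By (3.4), a limit theorem at the rate $\sqrt n$ for a Lipschitz functional of $\hat\mu_n$ holds also for every consistent local estimator. So does a limit theorem for a likelihood ratio statistic.

Let us evaluate the bounds. In $\mathbb R^d$ we may take $J(r)=\sqrt d\,k(r)$. For compact sets which are nearly convex at every point, this recovers Shapiro's result on the normal mean. If $k(t)=Kt$ and $K^2d\lambda/n$ is small, then (3.1) forces $\tilde\mu_n=\hat\mu_n$, as in his result on prox-regular sets.

Next let $k(t)=Kt^\alpha$ with $0<\alpha<1$, and let $D(u)=\min(d,u^{-p})$ for $u\le1$, with $0<p<2$. Then
$$J(r)\asymp\int_0^r\min\big(\sqrt d\,t^\alpha,\ t^{\alpha-p(1+\alpha)/2}\big)\frac{dt}t .$$
By Theorem 3.1, the worst-case distance between $\hat\mu_n$ and a local solution within $r_*$ of it has the following order.

| | White noise ($d=\infty$) | Regression ($d\asymp n$) |
|---|---|---|
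| $p<2\alpha/(1+\alpha)$ | $n^{-1/(2-2\alpha+p(1+\alpha))}$ | $n^{-1/(2-2\alpha+p(1+\alpha))}$ |
| $p=2\alpha/(1+\alpha)$ | $1$ | $n^{-1/2}\log n$ |
| $p>2\alpha/(1+\alpha)$ | $1$ | $n^{-\alpha/(p(1+\alpha))}$ |

The white noise column is valid for $\alpha=1$ as well. By (3.2), the error of the global estimator is $O_p(n^{-1/(2+p)})$ throughout. In regression there is thus a second threshold: for $p>2\alpha$ a local estimator can have a strictly worse rate than the global one.

The bad sets can also be found inside any prescribed symmetric convex class which is large enough.

**PROPOSITION 3.1.** *Let $V$ be compact, convex and symmetric, and suppose that $\omega(u):=\mathbb E\sup_{V\cap uB}Z$ tends to zero as $u\downarrow0$.*

(i) *If $\int_0^1\omega(tk(t))\,(tk(t))^{-1}dk(t)<\infty$, then* (3.4) *holds for consistent local solutions over every closed $k$-convex subset of $V$.*

(ii) *If $\limsup_{t\downarrow0}\omega(tk(t))/t=\infty$, then local estimation fails on some closed $k$-convex subset of $V$.*

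**PROOF.** For $S\subset V$ we have $W\subset2V$, and hence $\omega_S\le2\omega$. So (i) follows from Theorem 3.2(i) with $D(u)=\max\{1,4\omega(u)^2/u^2\}$.

For (ii), fix a nonzero $e\in V$. Let $V':=V\cap e^\perp$, and define $\omega'$ from $V'$ as $\omega$ was defined from $V$. If $h\in V\cap uB$ and $u\le\|e\|$, then half of the projection of $h$ onto $e^\perp$ lies in $V'\cap uB$. Hence $\omega'(u)\ge(\omega(u)-u)/2$.

Since $\omega(u)/u$ is nonincreasing, $\omega(tk(t))/t\le2\omega(u_{i+1})/r_{i+1}$ for $t\in[r_{i+1},r_i]$. We can therefore choose $i_1<i_2<\cdots$ with $\omega'(u_{i_l})/r_{i_l}\ge2^l$. In (2.10) let the first axis have direction $e$, and take
$$\ell:=\|e\|/2,\qquad I_l:=\{i_l\},\qquad V_{i_l}:=2^{-l}\big(B\cap u_{i_l}^{-1}V'\big),$$
with $\delta_l$ as in the preceding proof. Then $S\subset\frac12V+\frac18V'\subset V$ and $\mathbb EM_{i_l}\ge1$. Proposition 2.3 completes the proof. $\square$

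For a periodic Sobolev ball of order $m>q/2$ in $q$ variables, $\omega(u)\asymp u^{1-q/(2m)}$. With $k(t)=Kt$, case (i) occurs for $m>q$ and case (ii) for $m<q$, however small the curvature bound $K$ is.

We turn to general M-estimation. Let $F_n$ be a random continuous function, and $F$ a deterministic function, on the convex hull of a compact set $S\subset\mathbb H$. Let $\theta_0\in S$, and let $\hat\theta_n$ minimize $F_n$ over $S$. Put $G_n:=\sqrt n(F_n-F)$ and
$$X_n(u):=\sup\{|G_n(z)-G_n(v)|:\ z\in S,\ v\in[S],\ \|z-v\|\le u\}.$$
No differentiability of $F_n$ is needed. Unlike Shapiro (2000), however, we assume that all the nonconvexity comes from the constraint.

**THEOREM 3.3.** *Suppose that, for some constants $\eta,L>0$:*

(i) *The set $S$ is $k$-convex.*

(ii) *W.p.1, $F_n-\frac\eta2\|\cdot\|^2$ is convex on the convex hull of $S$.*

(iii) *$F(\theta)-F(\theta_0)\ge\frac\eta2\|\theta-\theta_0\|^2$ on $S$, and on the convex hull of $S$*
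$$|F(z)-F(v)|\le L\|z-v\|\max\{\|z-\theta_0\|,\|v-\theta_0\|\}.$$

(iv) *$\mathbb EX_n(u)\le u\sqrt{D(u)}$ for all $n$ and $u$, where $D$ is a dimension function for which $J$ is finite.*

*Then every consistent sequence $\tilde\theta_n$ of local minimizers of $F_n$ over $S$ satisfies $\|\tilde\theta_n-\hat\theta_n\|=o_p(n^{-1/2})$ and $F_n(\tilde\theta_n)-F_n(\hat\theta_n)=o_p(n^{-1})$.*

**PROOF.** Let $\epsilon_n$ solve $\epsilon=\sigma\sqrt{D(\epsilon)}$, so that $\epsilon_n\to0$. We begin with the usual peeling argument [van der Vaart and Wellner (1996)]. By (iii), (iv) and Markov's inequality,
$$P\{2^j\epsilon_n<\|\hat\theta_n-\theta_0\|\le2^{j+1}\epsilon_n\}\le2^{2-j}/\eta,\qquad j\ge0.$$
It therefore suffices to work on the event $\|\hat\theta_n-\theta_0\|\le M\epsilon_n$, for an arbitrary fixed $M$.

Let $r$ be deterministic, with $k(r)\le1/12$. We have
$$\epsilon_nk(r)\le\sigma J(r)+rk(\epsilon_n).$$
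This follows from (2.8) if $r\le\epsilon_n$, and from monotonicity of $k(t)/t$ otherwise. When $\|\tilde\theta_n-\hat\theta_n\|\le r$, Proposition 2.2 with $\Omega(u)=Lu(2r+M\epsilon_n)+\sigma X_n(u)$ now gives
$$F_n(\tilde\theta_n)-F_n(\hat\theta_n)+\frac{3\eta}8\|\tilde\theta_n-\hat\theta_n\|^2\le12Lr^2\big(2k(r)+Mk(\epsilon_n)\big)+\sigma rR_n(r), \tag{3.5}$$
where
$$R_n(r):=12LMJ(r)+2\sum_{i\ge1}X_n(6u_i)/r_i .$$
By (iv) and (2.8), $\mathbb ER_n(r)\le CJ(r)$.

Choose $\bar r$ with $k(\bar r)\le1/12$ so small that the first term on the right of (3.5) is at most $\eta r^2/16$ for all $r\le\bar r$ and large $n$. If $r/2<\|\tilde\theta_n-\hat\theta_n\|\le r\le\bar r$, then (3.5) implies $R_n(r)\ge\eta r/(32\sigma)$. This has probability at most $C\sigma J(r)/r$. Fix $\delta>0$ and sum over $r=2^j\delta\sigma\le\bar r$. On the event considered, the probability that $\delta\sigma<\|\tilde\theta_n-\hat\theta_n\|\le\bar r/2$ is at most
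$$\frac C\delta\sum_{j\ge1}2^{-j}J\big(\min\{2^j\delta\sigma,\bar r\}\big),$$
which tends to zero by dominated convergence. Since both estimators are consistent, the first assertion follows. The second follows from (3.5) with $r=\sigma$. $\square$

**EXAMPLE 3.1.** Let $Y_1,\ldots,Y_n$ be i.i.d. on the $q$-dimensional torus, with density $e^{\theta_0}$. Suppose that $\theta_0$ belongs to a closed set $S\subset L_2$ of log-densities which is bounded in the Sobolev space of order $m>q/2$. Maximizing the likelihood over $S$ amounts to minimizing
$$F_n(\theta):=\int e^\theta-n^{-1}\sum_{i=1}^n\theta(Y_i).$$
Take $F:=\mathbb EF_n$. The convex hull of $S$ is uniformly bounded and $\nabla F(\theta)=e^\theta-e^{\theta_0}$, so (ii) and (iii) hold.

The process $G_n$ is linear, and its values at the trigonometric basis functions have bounded second moments. The Cauchy–Schwarz inequality with weights $u^{-2}+j^{2m/q}$ gives
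$$\mathbb EX_n(u)\le C\Big(\sum_j\min(u^2,j^{-2m/q})\Big)^{1/2}\le Cu^{1-q/(2m)} .$$
Suppose that $S$ is $k$-convex with $k(t)=Kt^\alpha$ and that $q/m<2\alpha/(1+\alpha)$. For a prox-regular model this means $m>q$. Then every consistent local maximum likelihood estimator is within $o_p(n^{-1/2})$ of the global one in $L_2$, and their log-likelihoods differ by $o_p(1)$.
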